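\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}

\begin{document}
\title{On the Second Order Sum Rate of the Gaussian Broadcast Channel with Many Receivers of Equal SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian broadcast channel whose $K$ receivers have the same SNR and equicorrelated noises, and want private messages of the same size. As $K\to\infty$, at any speed relative to the blocklength $n$, we determine the largest payload under a fixed global error probability to within $o(\sqrt n)$ nats. Concatenating all messages into one codeword is optimal to this accuracy. The back-off from capacity involves two dispersions, one for the noise that the receivers share and one for the noise that they do not. Under a fixed per-user error probability $\varepsilon<1/2$, and for messages of at least $(\ln K)^5$ nats, the optimal scheme first discards messages by means of a covering code. Our bounds then match to within $o(\sqrt n)$, except when $K\varepsilon$ is near an integer and $K=O(\sqrt n)$. Finally, for a fixed number of users with arbitrary SNRs and small per-user errors, we show that the sum of error probabilities in the known cut-set bound can be replaced by their rate-weighted mean times a factor that depends only on the SNR. This factor cannot be bounded uniformly in the SNR.
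\end{abstract}

\section{Introduction}
A low-latency downlink often has to deliver packets to many devices within one frame. The transmitter can concatenate the packets and encode them together, which spreads the finite blocklength penalty over the whole frame. The price is that every receiver must decode all the data in order to read a small part of it. Under a global reliability constraint, all $K$ receivers must succeed at once, so the margin grows with $K$. Superposition and dirty paper coding let a receiver decode less. {\it This paper asks whether any such scheme can reduce the margin when the receivers are many and have the same SNR.}

Our starting point is the work of Tuninetti, Sheldon, Smida and Devroye~\cite{TSSD}, which carries the normal approximation~\cite{PPV,Hayashi} over to the Gaussian broadcast channel (BC), for both global and per-user reliability. They observed numerically that the Concatenate \& Code Protocol (CCP) can beat superposition when two users have comparable SNRs. Their converse, which extends that of~\cite{MLJ}, states that under global error $\varepsilon$ every set $T$ of users satisfies
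\begin{equation}
\sum_{k\in T}R_k\le\kappa\Big(n,\max_{k\in T}\gamma_k,\,|T|\varepsilon\Big)+O\Big(\frac{\ln n}{n}\Big),
\label{eq:cutset}
\end{equation}
where $\kappa$ is the point-to-point normal approximation. With per-user errors, the same argument gives $\sum_{k\in T}\varepsilon_k$ in place of $|T|\varepsilon$. For equal SNRs and independent noises, CCP achieves about $\kappa(n,\gamma,\varepsilon/K)$ under global error. The two bounds therefore move apart as $K$ grows, and~\eqref{eq:cutset} is void for $T=[K]$ once $K\varepsilon\ge1$.

Tan~\cite{Tan} recently found the exact second order region for two users with strictly different SNRs and global error. That result covers neither equal SNRs nor a growing number of users. The earlier converses~\cite{FT,LvHV} prove the strong converse with an $O(\sqrt n)$ remainder, which does not force a back-off. Trillingsgaard and Popovski~\cite{TP} studied the equal-SNR downlink with many users, with lower bounds that apply to protocols which group messages into separately coded packets. {\it The converses in this paper apply to all codes.}

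\subsection{Contributions}
{\bf (1) Global reliability.} For equal SNRs and message sizes and $K\to\infty$, we prove a converse that matches CCP up to $o(\sqrt n)$ nats. With independent noises, the optimal sum rate is $\kappa(n,\gamma,\varepsilon/K)+o(n^{-1/2})$. The factor $K$ in~\eqref{eq:cutset} thus belongs in the denominator.
{\bf (2) Per-user reliability.} In the same regime, for $\varepsilon<1/2$ and messages of at least $(\ln K)^5$ nats, we improve on CCP with a covering code. We prove a converse that matches it away from the jumps of a staircase in $K\varepsilon$.
{\bf (3) The cut-set bound for fixed $K$.} For small per-user errors, we remove the growth of the error term with $|T|$ at any given SNR. We also show that this growth is real if the SNR tends to infinity first.

The main tool is the Gaussian Poincar\'e inequality, which was applied to information densities in~\cite{PV,FT}. Bounding the gradient by the transmit power gives a variance of order $n$. We use instead that the mean square gradient is a minimum mean square error (MMSE), and we show that under a global constraint it is only $O(n/K+\ln K)$. That reliable codes have small MMSE is known at first order~\cite{BS}. Our quantitative bound compares two samples from the posterior. Related devices appear in~\cite{KKMPU}, for bit versus block errors, and in~\cite{BWO}, for the relay channel.

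\subsection{Notation}
Logarithms are natural, $[K]=\{1,\dots,K\}$, $h$ is the binary entropy, and $\Qsf$ is the Gaussian tail function. We write
\[
\Csf(\gamma)=\tfrac12\ln(1+\gamma),\qquad
\Vsf(\gamma)=\frac{\gamma(2+\gamma)}{2(1+\gamma)^2},\qquad
\kappa(n,\gamma,\varepsilon)=\Csf(\gamma)-\sqrt{\Vsf(\gamma)/n}\,\Qsf^{-1}(\varepsilon),
\]
and drop the argument $\gamma$ when it is clear. The densities of $\Ncal(0,I_n)$ and $\Ncal(0,(1+\gamma)I_n)$ are $\varphi$ and $q$, and the information density is $\imath(x,y)=\ln[\varphi(y-x)/q(y)]$. We set $\mmse(X|Y)=\EE\|X-\EE[X|Y]\|^2$. The letter $c$ denotes positive constants that may change from one use to the next. These, and the constants in $O(\cdot)$, depend only on the parameters fixed in the statement being proved.

\section{Problem Formulation}
Fix an SNR $\gamma>0$ and a noise correlation $\rho\in[0,1)$. Receiver $k\in[K]$ observes
\[
Y_k=X+\sqrt\rho\,Z_0+\sqrt{1-\rho}\,N_k,
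\]
where $Z_0,N_1,\dots,N_K$ are independent $\Ncal(0,I_n)$ vectors, independent of $X$. The case $\rho=0$ is that of independent noises.

\begin{defn}[Code]
An $(n,K,M)$ code has a codeword $x_w\in\mathbb R^n$ with $\|x_w\|^2\le n\gamma$ for each $w\in[M]^K$, and decoders $\mathsf{dec}_k:\mathbb R^n\to[M]$. The message $W=(W_1,\dots,W_K)$ is uniform on $[M]^K$, and $X=x_W$.
\end{defn}

\begin{defn}[Reliability]
The code has {\it global error} $\varepsilon$ if $\Pr[\mathsf{dec}_k(Y_k)\ne W_k\text{ for some }k]\le\varepsilon$. It has {\it per-user error} $\varepsilon$ if $\Pr[\mathsf{dec}_k(Y_k)\ne W_k]\le\varepsilon$ for every $k$.
\end{defn}

\noindent{\bf Goal.} We want to decide which triples $(n,K,M)$ admit a code, with an uncertainty of $o(\sqrt n)$ nats, uniformly in $n$ and $M$ as $K\to\infty$.

\section{Main Result}
The converses are proved in Section~\ref{sec:conv} and the constructions are given in Section~\ref{sec:ach}. Split the dispersion into a shared and a private part,
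\[
\Vsf_0=\frac{\rho\gamma(2+\rho\gamma)}{2(1+\gamma)^2},\qquad \Vsf_1=\Vsf-\Vsf_0>0.
\]

\begin{thm}[Global Error]\label{thm:global}
Fix $\gamma>0$, $\rho\in[0,1)$ and $\varepsilon,\delta\in(0,1)$, and let
\[
A_{\rm g}=n\Csf-\sqrt{2n\Vsf_1\ln K}-\sqrt{n\Vsf_0}\,\Qsf^{-1}(\varepsilon).
\]
There is $K_0$ such that the following hold for all $K\ge K_0$, $M\ge2$ and $n\ge1$.

(a) If $K\ln M\le A_{\rm g}-\delta\sqrt n$, then CCP gives an $(n,K,M)$ code with global error $\varepsilon$.

(b) If $K\ln M\ge A_{\rm g}+\delta\sqrt n$, then no $(n,K,M)$ code has global error $\varepsilon$.
\end{thm}

For per-user error, let $B_u$ be the size of a Hamming ball of radius $u$ in $[M]^K$, and define $L(u)$ by
\[
B_u=\sum_{i=0}^u\binom Ki(M-1)^i,\qquad L(u)=K\ln M-\ln B_u.
\]

\begin{thm}[Per-User Error]\label{thm:peruser}
Fix $\gamma>0$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$, and let
\[
A_{\rm p}=n\Csf-\sqrt{n\Vsf\ln\min(K^2,n)}.
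\]
There is $K_0$ such that the following hold for all $K\ge K_0$, all $M$ with $\ln M\ge(\ln K)^5$, all $n\ge1$ and all $\rho$.

(a) If $L(\lfloor K\varepsilon-\delta\rfloor)\le A_{\rm p}-\delta\sqrt n$, then there is an $(n,K,M)$ code with per-user error $\varepsilon$.

(b) If $L(\lfloor K\varepsilon+\delta\rfloor)\ge A_{\rm p}+\delta\sqrt n$, then no $(n,K,M)$ code has per-user error $\varepsilon$.
\end{thm}

The next theorem is for the general model of~\cite{TSSD}. User $k$ has its own SNR $\gamma_k$ and rate $R_k=(\ln M_k)/n$, and the noises may be correlated in any way.

\begin{thm}[Cut-Set Bound with Averaged Error]\label{thm:cut}
Fix $K$, the SNRs, per-user errors $\varepsilon_k>0$, and a set $T$ with $\sum_{k\in T}\varepsilon_k\le1/4$. Let $\gamma=\max_{k\in T}\gamma_k$ and $\lambda=10^5\,\Csf(\gamma)/\Vsf(\gamma)$. For all large $n$, every code with these per-user errors and $\sum_{k\in T}R_k>0$ satisfies
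\[
\sum_{k\in T}R_k\le\kappa(n,\gamma,\lambda\bar\varepsilon),\qquad
\bar\varepsilon=\frac{\sum_{k\in T}\varepsilon_kR_k}{\sum_{k\in T}R_k},
\]
provided that $\lambda\bar\varepsilon\le1/2$.
\end{thm}

We have not optimized the number $10^5$. What matters is that $\lambda$ is of order $\ln(e+\gamma)$ and does not depend on $|T|$.

\begin{prop}[Fixed $K$ and High SNR]\label{prop:high}
Fix $K\ge2$ and $0<\varepsilon'<K\varepsilon<1$. For every sufficiently large $\gamma$ and all large $n$, there is an $(n,K,M)$ code with per-user error $\varepsilon$ and $K\ln M\ge n\kappa(n,\gamma,\varepsilon')-O(\ln n)$.
\end{prop}

\begin{rem}[On the Two Dispersions]
The receivers suffer the shared noise together, so it is charged at the quantile $\Qsf^{-1}(\varepsilon)$. The private noise is charged at the worst of $K$ independent draws. Since $\Qsf^{-1}(\varepsilon/K)-\sqrt{2\ln K}\to0$, for $\rho=0$ we have $A_{\rm g}=n\kappa(n,\gamma,\varepsilon/K)+o(\sqrt n)$.
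\end{rem}

\begin{rem}[On Discarding Messages]
If $K=o(\sqrt n)$, then $L(u)=(K-u)\ln M+o(\sqrt n)$. Theorem~\ref{thm:peruser} then says that it is optimal to serve $K-\lfloor K\varepsilon\rfloor$ users by CCP. If $K/\sqrt n\to\infty$, choosing the discarded users as a function of the data gains about $Kh(\varepsilon)$ further nats, and the back-off saturates at $\sqrt{n\Vsf\ln n}$. The first order sum rate $\Csf/(1-\varepsilon)$ is the classical rate-distortion value. The new content is the second order converse.

The two parts of the theorem match to within $o(\sqrt n)$ if $K\varepsilon$ stays away from the integers or if $K/\sqrt n\to\infty$. In the remaining case they may differ by one served user. The assumption on $M$ excludes fixed alphabets, for which this is the expected distortion problem discussed in~\cite{KOP}.
\end{rem}

\begin{rem}[On Fixed $K$]
Proposition~\ref{prop:high} shows that the per-user form of~\eqref{eq:cutset} is tight in the limit of high SNR. Hence $\lambda$ cannot be replaced by a constant independent of $\gamma$. It also shows that for fixed $K$, per-user error and high SNR, CCP is not second order optimal.
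\end{rem}

\section{Numerical Evaluations}
The table lists back-offs from $n\Csf$, in units of $\sqrt n$ nats, for $\gamma=10$, $\rho=0$ and global error $\varepsilon=10^{-5}$.
\begin{center}
\begin{tabular}{l|ccc}
& $K=10^2$&$K=10^4$&$K=10^6$\\\hline
Cut-set bound, $\sqrt\Vsf\,\Qsf^{-1}(K\varepsilon)$&2.18&0.90&void\\
CCP, $\sqrt\Vsf\,\Qsf^{-1}(\varepsilon/K)$&3.66&4.22&4.72\\
Theorem~\ref{thm:global}, $\sqrt{2\Vsf\ln K}$&2.14&3.02&3.70
\end{tabular}
\end{center}
The difference between the last two rows tends to zero slowly. Theorem~\ref{thm:global} is an asymptotic statement, and its row is not a bound at these values of $K$.

\section{Converse Bound Proof}\label{sec:conv}
We use three lemmas, stated and proved in the Appendix. We also use that a random subset $\mathcal T$ of $[K]$ can be described by its size and its elements, so that
\begin{equation}
H(\mathcal T)\le(1+\EE|\mathcal T|)\ln(K+1).
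\label{eq:subset}
\end{equation}

Write $b=\ln M$. Suppose that part (b) of Theorem~\ref{thm:global} or~\ref{thm:peruser} fails along a sequence of codes with $K\to\infty$. Let $(L,A)$ stand for $(Kb,A_{\rm g})$ or $(L(\lfloor K\varepsilon+\delta\rfloor),A_{\rm p})$, respectively. In both cases $L\asymp Kb$. Pad the code with zeros to the largest $n$ for which $L\ge A+\delta\sqrt n$. Then add one more coordinate, ignored by the decoders, that brings all codewords to full power. After renaming $n$ we have
\begin{equation}
L=A+\delta\sqrt n+O(1),\qquad \|x_w\|^2=n\gamma,\qquad b\asymp n/K,\qquad K=O(n).
\label{eq:norm}
\end{equation}

\subsection{Global Error}
Let $t=\sqrt{2\ln K}$. We apply all $K$ decoders to a single output $Y=x_W+\sqrt\rho Z_0+\sqrt{1-\rho}N$, and set $\hat W_k=\mathsf{dec}_k(Y)$ and $\imath=\imath(x_W,Y)$.

\paragraph{Conditioning}
Let $e_k=\Pr[\hat W_k\ne W_k\,|\,W,Z_0]$. The actual receivers are independent given $(W,Z_0)$, so $\pi=\prod_k(1-e_k)$ has mean at least $1-\varepsilon$. Let $\mu=\EE[\imath|W,Z_0]$. By Lemma~\ref{lem:tail}, the probability of
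\begin{equation}
\mu\le n\Csf-\sqrt{n\Vsf_0}\,\Qsf^{-1}(\varepsilon)+\delta\sqrt n/2
\label{eq:mu}
\end{equation}
tends to $\varepsilon+3\eta$ for some constant $\eta>0$. Let $G$ be the event that $\pi\ge\eta$, that~\eqref{eq:mu} holds, and that $Z_0$ is typical for $x_W$ in the sense of Lemma~\ref{lem:tail}. Since $\Pr[\pi\ge\eta]\ge1-\varepsilon-\eta$, we have $\Pr[G]\ge\eta$ for large $K$. On $G$,
\begin{equation}
1-e_k\ge\eta\ \text{ for all }k,\qquad\sum_ke_k\le\ln(1/\eta).
\label{eq:sume}
\end{equation}
In the rest of this subsection, all probabilities and entropies are conditioned on $G$. The noise $N$ remains standard Gaussian and independent of $(W,Z_0)$. The joint density of $(W,Y)$ becomes
\[
f_w(y)=\frac{\varphi(y-x_w)\,g_w(y)}{M^K\Pr[G]}\le\frac{\varphi(y-x_w)}{\eta M^K},
\]
where $g_w(y)$ is the original probability of $G$ given $W=w$ and $Y=y$.

\paragraph{The posterior varies slowly}
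Draw $W'$ from the posterior of $W$ given $Y$, independently of $W$. By~\eqref{eq:sume}, each of $W$ and $W'$ differs from $\hat W$ in at most $\ln(1/\eta)$ places on average. With~\eqref{eq:subset}, this gives $H(W'|W)=O(b+\ln K)$. Conditioning on $G$ costs at most $\ln(1/\eta)$ in relative entropy, so Lemma~\ref{lem:two} yields
\[
\mmse(x_W|Y)=O(b+\ln K).
\]
Under the original law, $Z_0$ given $(W,Y)=(w,y)$ is $\Ncal(\sqrt\rho(y-x_w),(1-\rho)I_n)$. Differentiating $g_w$ shows that $\nabla\ln g_w(y)$ equals $\sqrt\rho/(1-\rho)$ times the shift in the mean of this Gaussian caused by conditioning on $G$. By~\eqref{eq:shift},
\[
\|\nabla\ln g_w(y)\|^2\le\frac{2\rho}{1-\rho}\ln\frac1{g_w(y)}.
\]
Since $g\ln(1/g)\le1$ on $[0,1]$, we have $\EE\ln(1/g_W(Y))\le1/\eta$.

Apply Lemma~\ref{lem:post} with $U=x_W+\sqrt\rho Z_0$, and adopt its notation $\ell_k$, $\ell$ and $F$. Here $\xi=x_W+\nabla\ln g_W(Y)$, and so
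\begin{equation}
F\le2\,\mmse(x_W|Y)+2\EE\|\nabla\ln g_W(Y)\|^2=O(b+\ln K).
\label{eq:F}
\end{equation}

\paragraph{The equivocation is small}
Let $\chi_k$ be the indicator of $\hat W_k=W_k$, and let $v_k=\Var(\ell_k|W,Z_0)$. The conditional covariance of $\ell_k$ and $\chi_k$ is at most $\sqrt{v_ke_k}$ in absolute value. Therefore
\[
(1-e_k)\,\EE[\ell_k|W,Z_0]\le\EE[\ell_k\chi_k|W,Z_0]+\sqrt{v_ke_k}.
\]
With $p_k=\Pr[W_k=\hat W_k|Y,W_{<k}]$, we have $\EE[\ell_k\chi_k]=\EE[p_k\ln(1/p_k)]\le\EE[1-p_k]=\EE e_k$. Sum over $k$, and use~\eqref{eq:sume}, Cauchy--Schwarz and $\sum_k\EE v_k\le F$. This gives
\begin{equation}
\eta\,\EE\ell\le\ln(1/\eta)+\sqrt{F\ln(1/\eta)}.
\label{eq:mean}
\end{equation}

\paragraph{Comparison of tails}
By Lemma~\ref{lem:post}(b), the event $\mathcal B=\{\ell+\imath\le Kb-2\ln n\}$ has probability at most $1/(\eta n^2)$. By Markov's inequality there is a pair $(w,z_0)$ in $G$ for which $\EE[\ell|w,z_0]$, $\Var(\ell|w,z_0)$ and $\Pr[\mathcal B|w,z_0]$ are each at most four times their averages. For this pair, \eqref{eq:F} and~\eqref{eq:mean} give $\EE[\ell^2|w,z_0]=O(b+\ln K)$.

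Consider the event
\[
\imath\le\mu-t\sqrt{n\Vsf_1}+\delta\sqrt n/4.
\]
By~\eqref{eq:norm} and~\eqref{eq:mu}, it implies $\imath\le Kb-\delta\sqrt n/4+O(1)$. Hence it implies either $\mathcal B$ or $\ell\ge\delta\sqrt n/5$. Its conditional probability is therefore at most
\[
O\big((b+\ln K)/n\big)+O(n^{-2})=O(t^2/K).
\]
By Lemma~\ref{lem:tail}, the same probability is at least $ct^{-1}e^{-(t-c)^2/2}\ge c\,e^{ct}/(tK)$. Since $t\to\infty$, this is a contradiction. Theorem~\ref{thm:global}(b) follows.

\subsection{Per-User Error}
Only the marginal channels matter now, so we apply all decoders to $Y=x_W+Z$ with $Z\sim\Ncal(0,I_n)$. Let $\Ecal=\{k:\hat W_k\ne W_k\}$, with indicators $E_k$ and size $D$. Then $\EE D\le K\varepsilon$. Put
\[
j=\lfloor K\varepsilon+\delta\rfloor,\qquad \Lambda=\min(K,\sqrt n),\qquad t=\sqrt{2\ln\Lambda},\qquad\Delta=b+t\sqrt n.
\]
Thus $L=L(j)=n\Csf-t\sqrt{n\Vsf}+\delta\sqrt n+O(1)$. We also have $\ln K\asymp t^2$, $t^8=o(b)$ and $\Delta/n=O(t/\Lambda)$. A termwise comparison gives $M-1\le B_{u+1}/B_u\le KM$ for $u+1\le K/2$, and so
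\begin{equation}
b/2\le L(u)-L(u+1)\le2b\qquad(u+1\le K/2).
\label{eq:steps}
\end{equation}
Let $r(p)=b-h(p)-p\ln(M-1)$, which decreases on $[0,1/2]$. From $\binom Kj\ge e^{Kh(j/K)}/(K+1)$ we get $L\le Kr(\varepsilon)+O(b)$. With $\bar p=\EE D/K\le\varepsilon$, it follows that
\begin{equation}
n\Csf\le Kr(\bar p)+O(\Delta).
\label{eq:gap}
\end{equation}

\paragraph{The message nearly determines who fails}
Let $e_k=\Pr[E_k=1|W]$. Define the set of abandoned users $\Scal=\{k:e_k>1/2\}$, which is a function of $W$, and put
\[
\nu=\EE|\Ecal\triangle\Scal|=\sum_k\EE\min(e_k,1-e_k),\qquad m=\mmse(x_W|Y,\Scal),\qquad\theta=(1+\nu)\ln(K+1).
\]
We claim that
\begin{equation}
\nu=O(\Delta/b),\qquad m=O(\Delta).
\label{eq:claim}
\end{equation}
The proof bounds each of $m$ and $\nu$ in terms of the other.

By~\eqref{eq:subset}, both $H(\Ecal|\Scal)$ and $H(\Scal|\Ecal)$ are at most $\theta$. Hence $H(\Scal)\le Kh(\bar p)+\theta$. Using $I(W;Y|\Scal)\le n\Csf$, \eqref{eq:gap} and $K(b-\ln(M-1))=o(1)$, we obtain
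\begin{equation}
H(W|Y,\Scal)\ge Kb-H(\Scal)-n\Csf\ge b\,\EE D-\theta-O(\Delta).
\label{eq:equiv}
\end{equation}
Draw $W'$ from the posterior given $(Y,\Scal)$. Outside $\Scal$, the words $W$ and $W'$ differ in at most $2\nu$ places on average. Also $\EE|\Scal|\le\EE D+\nu$. Thus $H(W'|W)\le2\theta+b(\EE D+3\nu)$. Lemma~\ref{lem:two}, applied given each value of $\Scal$, and~\eqref{eq:equiv} give
\begin{equation}
m\le4\big[H(W'|W)-H(W|Y,\Scal)\big]=O(\Delta+\theta+b\nu).
\label{eq:m}
\end{equation}

For the reverse bound, define
\[
\ell_k=-\ln P(W_k|Y,\Scal,W_{<k}),\qquad
\alpha_k=-\ln P(E_k|Y,\Scal,W_{<k}),\qquad
\zeta_k=\alpha_k+E_k\ln(M-1)-\ell_k.
\]
Since $(Y,W_{<k})$ determines $E_{<k}$, we have $\sum_k\EE\alpha_k\le H(\Ecal|\Scal)\le\theta$. By~\eqref{eq:equiv}, $\sum_k\EE\zeta_k=O(\Delta+\theta)$. Now $\zeta_k$ is the log-likelihood ratio between the posterior of $W_k$ and the law that spreads the same error probability evenly over the $M-1$ values other than $\hat W_k$. Hence $\EE e^{-\zeta_k}\le1$. Since $\zeta-1+e^{-\zeta}\ge(\zeta-1)^+$, we get $\sum_k\EE(\zeta_k-1)^+=O(\Delta+\theta)$.

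Call $k$ exceptional if $E_k=0$ and $\ell_k>b/3$, or if $E_k=1$ and $\ell_k<2b/3$. In the first case $\alpha_k=\ell_k>b/3$. In the second, $\zeta_k-1>b/4$. So the expected number of exceptional users is $O((\Delta+\theta)/b)$.

Send the same $W$ again with an independent noise, and mark the resulting quantities with a tilde. If $E_k\ne\tilde E_k$ and $k$ is exceptional in neither run, then $|\ell_k-\tilde\ell_k|\ge b/3$. Lemma~\ref{lem:post}(a), applied given $\Scal$, shows that $\sum_k\EE(\ell_k-\tilde\ell_k)^2\le2m$. Since $2e_k(1-e_k)\ge\min(e_k,1-e_k)$,
\[
\nu\le\sum_k\Pr[E_k\ne\tilde E_k]\le O\Big(\frac{\Delta+\theta}b\Big)+\frac{18m}{b^2}.
\]
Insert~\eqref{eq:m}, and recall that $\theta=o(b(1+\nu))$, $b\to\infty$ and $\Delta\ge b$. The terms in $\nu$ on the right are absorbed by the left side, which gives $\nu=O(\Delta/b)$. Then~\eqref{eq:m} gives $m=O(\Delta)$, and~\eqref{eq:claim} is proved.

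\paragraph{Few errors occur with appreciable probability}
Let $a=\sqrt n/(bt)=o(K)$ and $j'=j+\lfloor a\rfloor$. By~\eqref{eq:steps}, $L(j')\ge L-2\sqrt n/t$. The variable $\Gamma=(j'+1-D)^+$ satisfies
\[
\EE\Gamma\ge j'+1-K\varepsilon\ge\delta(1+a)/2.
\]
For each $y$, exactly $B_u$ messages lie within distance $u$ of the decoded word. Bounding $\varphi(y-x_w)$ by a multiple of $q(y)$ therefore gives
\[
\Pr[D\le u,\ \imath\le L(u)-3\ln n]\le n^{-3},
\]
where $\imath=\imath(x_W,Y)$. Outside an event of probability $(K+1)n^{-3}$, we thus have $\imath>L(D)-3\ln n$, and by~\eqref{eq:steps}
\[
(j-D)^+\le2(\imath+3\ln n-L)^+/b.
\]
As $\imath$ has mean $n\Csf$ and variance $n\Vsf$, it follows that
\[
\EE\Gamma^2=O\big((1+a)^2+nt^2/b^2+K^3/n^3\big)=O\big(t^4(1+a)^2\big).
\]
By Cauchy--Schwarz,
\begin{equation}
\Pr[D\le j']\ge(\EE\Gamma)^2/\EE\Gamma^2\ge c/t^4.
\label{eq:few}
\end{equation}

\paragraph{Comparison of tails}
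Let $p(y|\Scal)$ be the output density given $\Scal$, and let $\jmath=\ln[\varphi(Y-x_W)/p(Y|\Scal)]$. Put $\nu'=t^5(1+\nu)$. Then $\Pr[|\Ecal\triangle\Scal|>\nu']\le t^{-5}$, and by~\eqref{eq:claim}
\[
\nu'\ln(K+1)=O(t^7+t^8\sqrt n/b)=o(\sqrt n).
\]
Given $y$, exactly $(M-1)^{|\Ecal|}$ messages have a prescribed error set $\Ecal$. Each $\Ecal$ is within distance $\nu'$ of at most $(K+1)^{\nu'}$ sets $\Scal$. On the event $\jmath\le\tau$, bound $\varphi(y-x_w)$ by $e^\tau p(y|\Scal)$, integrate over $y$, and sum over the pairs $(\Scal,\Ecal)$. This gives
\[
\Pr[D\le j',\ |\Ecal\triangle\Scal|\le\nu',\ \jmath\le\tau]\le e^\tau M^{-K}B_{j'}(K+1)^{\nu'}.
\]
For $\tau=L-\delta\sqrt n/4$ the right side is at most $e^{-c\sqrt n}$. With~\eqref{eq:few}, we conclude that
\begin{equation}
\Pr[\jmath>L-\delta\sqrt n/4]\ge c/t^4.
\label{eq:jlarge}
\end{equation}

Use the second, independent run once more. The law of $\tilde\imath$ given $W$ does not depend on $W$. So the event $\{\tilde\imath\le L-\delta\sqrt n/2\}$ is independent of the event in~\eqref{eq:jlarge}. By Lemma~\ref{lem:tail} with $\rho=0$, it has probability at least $c\,e^{ct}/(t\Lambda)$. Also $\EE e^{\tilde\jmath-\tilde\imath}=1$, so $\tilde\jmath\le\tilde\imath+\ln n$ except with probability $1/n$. Therefore
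\[
\Pr[\jmath-\tilde\jmath\ge\delta\sqrt n/5]\ge\frac{c\,e^{ct}}{t^5\Lambda}-\frac1n.
\]
On the other hand, $\jmath=-\ln P(W|\Scal)-\sum_k\ell_k$, so Lemma~\ref{lem:post}(a) gives $\EE(\jmath-\tilde\jmath)^2\le2m$. By~\eqref{eq:claim}, the same probability is $O(\Delta/n)=O(t/\Lambda)$. This contradiction proves Theorem~\ref{thm:peruser}(b).

\subsection{Cut-Set Bound with Averaged Error}
Sums in this subsection run over $k\in T$. Fix the messages of the users outside $T$ at a value for which the conditional errors $\varepsilon_k'$ satisfy
\[
\frac{\sum\varepsilon_k'}{\sum\varepsilon_k}+\frac{\sum\varepsilon_k'R_k}{\sum\varepsilon_kR_k}\le2.
\]
Such a value exists because the left side has mean at most $2$. Let $W=(W_k)_{k\in T}$, and let $Y=x_W+Z$ be an output at SNR $\gamma$. A receiver that sees $Y$ can simulate any user in $T$, so its maximum a posteriori estimate $\hat W_k$ has error at most $\varepsilon_k'$. One extra coordinate puts the codewords on the power sphere, and changes the quantities below by negligible amounts.

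We have $\Pr[\hat W\ne W]\le1/2$, so Fano's inequality gives $\sum R_k\le2\Csf+o(1)$. A posterior sample differs from $W$ in place $k$ with probability at most $2\varepsilon_k'$. By Lemma~\ref{lem:two}, for large $n$,
\[
m:=\mmse(x_W|Y)\le4\sum(\ln2+2\varepsilon_k'nR_k)\le33\,n\Csf\bar\varepsilon.
\]
Let $\ell=-\ln P(W|Y)$. Since $\Pr[\hat W=W,\ \ell>\ln n]\le1/n$, we have $\Pr[\ell>\ln n]\le1/2+1/n$. By Lemma~\ref{lem:post} and Markov's inequality, some message $w$ satisfies
\[
\Pr[\ell>\ln n|w]\le\tfrac34,\qquad\EE[\|\nabla\ell\|^2|w]\le10m,\qquad
\Pr\Big[\ell+\imath\le n\sum R_k-\ln n\,\Big|\,w\Big]\le\frac{10}n.
\]
Fix this $w$, and view $f=(\ell-\ln n)^+$ as a function of $Z$. It vanishes with probability at least $1/4$, so $\EE f^2\le4\Var f\le40m$ by the Poincar\'e inequality. The Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\EE\|\nabla f\|^2$~\cite{BLM} gives $\mathrm{Ent}(f^2)\le20m$. Suppose that $f\ge u$ on a set $\mathcal A$ of probability $p$. The variational bound $\EE[f^2g]\le\mathrm{Ent}(f^2)+\EE f^2\ln\EE e^g$, with $g=\ln(1/p)1_{\mathcal A}$, yields
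\begin{equation}
u^2p\ln(1/p)\le20m+40m\ln2\le1650\,n\Csf\bar\varepsilon.
\label{eq:lsi}
\end{equation}

Let $t=\Qsf^{-1}(\lambda\bar\varepsilon)\ge0$, which stays bounded as $n\to\infty$, and suppose that $\sum R_k>\kappa(n,\gamma,\lambda\bar\varepsilon)$. Take $u=\sqrt{n\Vsf}/(1+t)$. The central limit theorem for $\imath$ gives $\Pr[f\ge u]\ge\Qsf(t+\frac1{1+t})-o(1)$. So we may take $p=\frac12\Qsf(t+\frac1{1+t})$.

The Gaussian hazard rate at $s\ge0$ is at most $1+s$, whence $p\ge\Qsf(t)/(2e^2)$. Also $\ln(1/p)\ge\ln4+t^2/2\ge(1+t)^2/4$. Then~\eqref{eq:lsi} gives $\lambda\le13200\,e^2\,\Csf/\Vsf<10^5\,\Csf/\Vsf$, a contradiction. This proves Theorem~\ref{thm:cut}.

\section{Achievable Bound Proof}\label{sec:ach}

\paragraph{Random Code on the Power Sphere}
Draw $\bar M$ codewords independently and uniformly from the sphere $\|x\|^2=n\gamma$. Each receiver looks for the unique codeword whose information density exceeds $\tau=\ln\bar M+2\ln n$. For large $n$, the output density induced by the uniform law on the sphere is at most a constant times $q$, the constant depending only on $\gamma$; see~\cite{ML} and~\cite[Lemma 3]{TSSD}. Hence, at a given receiver, some wrong codeword passes the test with probability $O(\bar Me^{-\tau})=O(n^{-2})$.

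\paragraph{Global Error}
Take $\bar M=M^K$ and $t=\sqrt{2\ln K}$. The hypothesis of Theorem~\ref{thm:global}(a) implies $K=O(n)$, so with probability $1-o(1)$ no receiver accepts a wrong codeword. By Lemma~\ref{lem:tail}, the event that $Z_0$ is typical and
\[
\mu\ge n\Csf-\sqrt{n\Vsf_0}\,\Qsf^{-1}(\varepsilon)-\delta\sqrt n/2
\]
has a limiting probability strictly larger than $1-\varepsilon$. On this event $\tau\le\mu-t\sqrt{n\Vsf_1}-\delta\sqrt n/4$. So each receiver rejects the true codeword with conditional probability $O(e^{-(t+c)^2/2})=o(1/K)$. A union bound over the receivers proves Theorem~\ref{thm:global}(a).

\paragraph{Per-User Error}
Let $u=\lfloor K\varepsilon-\delta\rfloor$. Codes can be padded, so we may take the smallest $n$ for which the hypothesis of Theorem~\ref{thm:peruser}(a) holds. Then $b\asymp n/K$. Define $\Lambda$, $t$ and $a$ as in the converse, and let $j=u-\lfloor a\rfloor$. We have
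\begin{equation}
L(j)\le L(u)+2\sqrt n/t,\qquad\varepsilon-\frac jK\ge\frac{\delta(1+a)}{2K}\ge\frac c{t\Lambda}.
\label{eq:slack}
\end{equation}
With positive probability, $\lceil(1+Kb)M^K/B_j\rceil$ uniformly drawn centers cover $[M]^K$ by balls of radius $j$. Close such a covering under cyclic shifts of the users. Its size $\bar M$ then satisfies $\ln\bar M\le L(j)+O(\ln n)$.

Map every message to a center within distance $j$. On orbits of size $K$, choose this map to commute with the shifts. The other orbits have total probability at most $KM^{-K/2}\le e^{-cn}$. By symmetry, each user's symbol is then altered with probability at most $j/K+e^{-cn}$.

Send the index of the center with the random code above. Every receiver decodes the index and outputs its own symbol of the center. Here $\tau\le n\Csf-(t+c)\sqrt{n\Vsf}$. By Lemma~\ref{lem:tail} with $\rho=0$, some codebook has index error $O(e^{-ct}/\Lambda+n^{-2})=o(1/(t\Lambda))$. This error is the same at all receivers, because they share a decoder and a marginal channel. With~\eqref{eq:slack}, this proves Theorem~\ref{thm:peruser}(a).

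\paragraph{Fixed $K$ and High SNR}
We use the superposition region of~\cite[Theorem 1 and Remark 2]{TSSD} with $\gamma_1=\gamma_2=\gamma$ and a fixed power split $\alpha\in(0,1)$. Up to terms $O(\ln n/n)$, it achieves a common rate $R_0$ and a satellite rate $R_1$ whenever
\[
R_1\le\kappa(n,\alpha\gamma,\epsilon_{10}),\qquad R_0+R_1\le\kappa(n,\gamma,\epsilon_{11}),\qquad
R_0\le\Csf(\gamma)-\Csf(\alpha\gamma)-\sqrt{\Vsf'/n}\,\Qsf^{-1}(\epsilon_2),
\]
where
\[
\Vsf'=\Vsf(\gamma)+\Vsf(\alpha\gamma)-\frac{\alpha\gamma(2+\gamma)}{(1+\alpha\gamma)(1+\gamma)}.
\]
The decoder of the common message has error $\epsilon_2$. The decoder of both messages has error
\[
\epsilon_1=1-\Pr[G_1\le\Qsf^{-1}(\epsilon_{10}),\ G_2\le\Qsf^{-1}(\epsilon_{11})],
\]
where $G_1,G_2$ are standard Gaussians with correlation $\sqrt{\alpha(2+\gamma)/(2+\alpha\gamma)}$.

Choose $\varepsilon''\in(\varepsilon',K\varepsilon)$, and choose $\alpha$ so that $\Csf(\alpha\gamma)=\Csf(\gamma)/(2K)$. Take $\epsilon_{10}=\varepsilon''$ and $\epsilon_{11}=\varepsilon'$, and make the first two constraints tight. The third then holds with
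\[
\epsilon_2=\Qsf\Big(\big[\sqrt{\Vsf(\gamma)}\,\Qsf^{-1}(\varepsilon')-\sqrt{\Vsf(\alpha\gamma)}\,\Qsf^{-1}(\varepsilon'')\big]\big/\sqrt{\Vsf'}\Big).
\]
As $\gamma\to\infty$, both dispersions tend to $1/2$, $\Vsf'\to0$, and the correlation tends to $1$. Hence $\epsilon_2\to0$ and $\epsilon_1\to\varepsilon''$.

Write each message as a label in $[K]$ followed by a bit string. Send the $K$ labels in a header of length $\lceil\ln n\rceil$, whose error probability vanishes. The first label selects a uniformly random user. The satellite carries part of that user's bits, about half of them, and the common message carries all remaining bits of all users. Only the selected user decodes the satellite. Each user thus has error at most $\epsilon_1/K+\epsilon_2+o(1)$, which is below $\varepsilon$ for large $\gamma$ and $n$. This proves Proposition~\ref{prop:high}.

\section{Conclusions}
For many receivers with equal SNRs and equal message sizes, no code improves on CCP by order $\sqrt n$ under a global error constraint. Under a per-user constraint with long messages, the same is true of CCP preceded by a covering code, away from the jumps of the staircase. We have not determined the next term under global error with independent noises, where the dependence on $\varepsilon$ would appear. Neither have we determined the best multiplier in Theorem~\ref{thm:cut}, or treated several SNR classes with many users in each.

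\appendix

\begin{lem}[Tails of the information density]\label{lem:tail}
Let $\|x\|^2=n\gamma$, $\imath=\imath(x,x+\sqrt\rho Z_0+\sqrt{1-\rho}N)$ and $\mu=\EE[\imath|Z_0]$. Call $Z_0$ typical for $x$ if $d=\sqrt\rho Z_0-x/\gamma$ satisfies $|\|d\|^2-n(\rho+1/\gamma)|\le n^{2/3}$. The joint law of $(\imath,\|d\|)$ does not depend on $x$. As $n\to\infty$, $Z_0$ is typical with probability tending to one, and $(\mu-n\Csf)/\sqrt n$ converges in law to $\Ncal(0,\Vsf_0)$. For large $n$, typical $Z_0$ and $1\le t\le n^{1/7}$,
\[
c\,t^{-1}e^{-t^2/2}\le\Pr\big[\imath\le\mu-t\sqrt{n\Vsf_1}\,\big|\,Z_0\big]\le c^{-1}e^{-t^2/2}.
\]
For $\rho=0$, every $Z_0$ is typical and $\mu=n\Csf$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:tail}.}
Let $\beta=\gamma/(2+2\gamma)$ and $\sigma^2=1-\rho$. Completing the square gives
\[
\imath=n\Csf+n/2-\beta\|d+\sigma N\|^2.
\]
Rotation invariance removes the dependence on $x$. We have $\mu=n\Csf-\beta(\|d\|^2-\EE\|d\|^2)$, with variance $n\beta^2(2\rho^2+4\rho/\gamma)=n\Vsf_0$. The two limits follow from the central limit theorem.

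For typical $Z_0$, the conditional variance of $\imath$ is $\beta^2(2n\sigma^4+4\sigma^2\|d\|^2)=n\Vsf_1+O(n^{2/3})$. Rotate $d$ onto the diagonal. Then $\Xi=(\mu-\imath)/\sqrt{n\Vsf_1}$ is a sum of $n$ i.i.d. centered terms. After multiplication by $\sqrt n$, these terms have uniformly bounded exponential moments near the origin. So the cumulant generating function $\psi$ of $\Xi$ satisfies
\[
\psi(t)=t^2/2+o(1),\qquad\psi'(t)=t+o(1),\qquad\psi''(t)=1+o(1),
\]
uniformly for $t\le n^{1/7}$. The upper bound is Chernoff's. For the lower bound, tilt the law by $e^{t\Xi-\psi(t)}$. By the Berry--Esseen theorem, the interval $[t,t+1/t]$ has tilted probability at least $c/t$. Its original probability is therefore at least $(c/t)e^{\psi(t)-t^2-1}$. \hfill$\square$

\begin{lem}[Two posterior samples]\label{lem:two}
Let $W$ take finitely many values and let $Y\in\mathbb R^n$. Let $W'$ be conditionally independent of $W$ given $Y$, with the same conditional law. For any vectors $x_w$,
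\[
\mmse(x_W|Y)\le4I(W';Y|W)+4\,\EE\,D\big(P_{Y|W}\,\|\,\Ncal(x_W,I_n)\big).
\]
Moreover, $I(W';Y|W)=H(W'|W)-H(W|Y)$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:two}.}
The Donsker--Varadhan inequality with linear test functions shows that a law $P$ with mean $\bar y$ satisfies
\begin{equation}
\|\bar y-x\|^2\le2s^2D\big(P\,\|\,\Ncal(x,s^2I_n)\big).
\label{eq:shift}
\end{equation}
Apply this to the law of $Y$ given $(W,W')$, whose mean we call $\bar Y$. By the chain rule, $\EE\|\bar Y-x_W\|^2$ is at most half the right side of the claimed inequality. The law of $(W,W',Y)$ is unchanged when $W$ and $W'$ are swapped, so $\EE\|\bar Y-x_{W'}\|^2=\EE\|\bar Y-x_W\|^2$. Hence
\[
2\,\mmse(x_W|Y)=\EE\|x_W-x_{W'}\|^2\le4\,\EE\|\bar Y-x_W\|^2,
\]
which proves the inequality. The identity holds because $H(W'|Y,W)=H(W|Y)$. \hfill$\square$

\begin{lem}[Fluctuations of the posterior]\label{lem:post}
Let $W=(W_1,\dots,W_K)$ take finitely many values. Let $Y=U+\sigma N$, where $0<\sigma\le1$ and $N\sim\Ncal(0,I_n)$ is independent of $(W,U)$. Let $f_w(y)$ be the joint density of $(W,Y)$. Define
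\[
\ell_k=-\ln P(W_k|Y,W_{<k}),\qquad\ell=\sum_k\ell_k=-\ln P(W|Y),\qquad\xi=Y+\nabla\ln f_W(Y),
\]
where gradients are taken in $y$. Assume that $\EE\|\xi\|^2<\infty$, and put $F=\mmse(\xi|Y)$.

(a) We have $\EE\|\nabla\ell\|^2=F$, $\ \EE\Var(\ell|W,U)\le F$, and $\sum_k\EE\Var(\ell_k|W,U)\le F$. If $U=x_W$ and $\sigma=1$, then $\xi=x_W$.

(b) If $f_w(y)\le e^{-L}\varphi(y-x_w)$ for all $w$ and $y$, then $\Pr[\ell+\imath(x_W,Y)\le L-s]\le e^{-s}$ for all $s$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:post}.}
For $w$ in the support of $W$, the density $f_w$ is smooth and positive. Differentiating $\ell_k$, which is the logarithm of a ratio of two sums of such densities, gives
\[
\nabla\ell_k=\EE[\xi|Y,W_{<k}]-\EE[\xi|Y,W_{\le k}].
\]
These are orthogonal martingale increments, with sum $\EE[\xi|Y]-\xi$. Hence $\sum_k\EE\|\nabla\ell_k\|^2=\EE\|\nabla\ell\|^2=F$. Given $(W,U)$, apply the Gaussian Poincar\'e inequality $\Var\,g(N)\le\EE\|\nabla g(N)\|^2$~\cite{BLM} to obtain (a).

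Part (b) is the argument of Verd\'u and Han~\cite{VH}. On the event in question, $f_w(y)\le e^{-s}q(y)P(w|y)$. Summing over $w$ and integrating over $y$ gives the bound. \hfill$\square$

\end{document}
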